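# Clustered Federated Learning with Partial Participation: A Short Proof of a Corrected Convergence Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Xu *et al.* on clustered federated learning (CFL) bounds the optimality gap of a cluster through the cosine similarities of its local gradients. We give a self-contained proof, in four displayed steps, of a corrected form of this bound with the best absolute constant. We assume $L$-smooth, strongly convex losses, learning rate $1/L$, at least one participant per round, and local gradient norms between two positive constants at the iterates. The key step writes the aggregation error as a sum over pairs of devices of which exactly one participates. A correction is unavoidable: the published hypotheses are inconsistent, and when the gradient bounds are confined to the iterates, the printed inequality has counterexamples for every $L$. We recover that inequality with its exponent lowered by one for $L\ge 1/8$, and this range cannot be enlarged. We recover it exactly as printed when the assumptions hold for infinitely many rounds and $L\ge2$.**

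***Index Terms*—Clustered federated learning, convergence analysis, cosine similarity, partial participation**

## I. Introduction

In federated learning (FL), a server trains a model from updates that devices compute on their own data [2]. When one model cannot suit all devices, clustered FL (CFL) groups similar devices and trains one model per group [3], [4]. In a wireless network, however, some updates miss the deadline. The server then follows a biased estimate of the cluster gradient, and a convergence analysis must control this bias.

Several works treat such errors. Friedlander and Schmidt [5, Lemma 2.1] proved a one-step inequality for gradient descent with an arbitrary gradient error. Chen *et al.* [6] analyzed FL with packet errors along the same lines, and Sun *et al.* [7] studied arbitrary device dropouts. For CFL, Xu *et al.* [1, Theorem 1] expressed the limiting gap through pairwise cosine similarities and used it to design a clustering utility. Their argument is the closest earlier work, and the only one for this bound that we know.

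That argument uses a second-order Taylor expansion, an estimate of each pairwise gradient difference, and a quoted gradient-domination inequality. The pairwise estimate can fail when a cosine is negative, which is the case of conflicting data that motivates CFL. The statement also needs repair. Its gradient bounds are imposed on the whole space, which is incompatible with strong convexity, as Nguyen *et al.* [8] observed for upper bounds. In addition, the printed inequality loses a factor $1/(2L)$ and counts one contraction too many.

This paper contributes the following, for smooth, strongly convex losses, learning rate $1/L$, nonempty rounds, and gradient bounds at the iterates.

- We prove the corrected bound by one sum over pairs and two completed squares. The proof uses no second derivatives, no quoted lemma, and no case distinction on the signs of the cosines. The same two squares give a corrected form of the global-loss bound [1, Theorem 2].
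- We show by one-dimensional examples that our absolute constant is optimal and that neither change to the printed inequality can be omitted in general.

The sum over pairs is Korkine's classical identity for a covariance; see [9], and [10] for bounds on such covariances of vectors. The descent step is the lemma of [5], which we reprove. Our addition is the resulting sharp estimate of the aggregation error by the cosine quantity of [1].

Section II gives the model and the convergence results, Section III gives the examples, and Section IV concludes. The proof of the main theorem is Appendix A.

## II. System Model

### A. Learning Model

Let $\mathcal K$ be the set of devices. Device $k$ has $D_k>0$ samples and a differentiable loss $F_k:\mathbb R^n\to\mathbb R$. We fix one cluster $\mathcal V\subseteq\mathcal K$, and sums run over $\mathcal V$ unless marked otherwise. The weights and the cluster loss are $p_k=D_k/\sum_jD_j$ and $\bar F=\sum_kp_kF_k$.

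Let $q_k^{(t)}\in\{0,1\}$ indicate whether device $k$ participates in round $t$. These indicators may have any joint distribution, provided that $P_t=\sum_kp_kq_k^{(t)}>0$, which is needed for the update of [1] to be defined. That update is

$$
w^{(t+1)}=w^{(t)}-\eta v_t,\qquad v_t=\frac1{P_t}\sum_kp_kq_k^{(t)}\nabla F_k(w^{(t)}). \tag{1}
$$

Round $0$ is the initialization, in which all devices participate. It is followed by $R$ training rounds, and we allow $R=\infty$.

### B. Convergence Analysis

**Assumption 1.** *Each $\nabla F_k$ is $L$-Lipschitz. The learning rate is $\eta=1/L$, as in [1, Appendix A].*

**Assumption 2.** *Each $F_k$ is $\mu$-strongly convex, with $\mu>0$.*

**Assumption 3.** *There are constants $\xi_1,\xi_2$ with $0<\xi_1\le\|\nabla F_k(w^{(t)})\|\le\xi_2$ for all $k\in\mathcal V$ and all rounds $1\le t\le R$.*

In [1], the bounds of Assumption 3 are required at every $w$. Since $\nabla F_k$ vanishes at the minimizer of $F_k$, no instance meets that requirement, and the theorem of [1], read literally, holds vacuously. Assumption 3 keeps the bounds at exactly the points where the argument of [1] uses them. We also drop the requirement that $\bar F$ be twice differentiable.

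Every weighted average $f$ of the local losses satisfies

$$
\frac\mu2\|h\|^2\le f(w+h)-f(w)-\langle\nabla f(w),h\rangle\le\frac L2\|h\|^2. \tag{2}
$$

The lower bound is the definition of strong convexity. The upper bound holds because the middle expression equals $\int_0^1\langle\nabla f(w+sh)-\nabla f(w),h\rangle\,ds$. In particular, $\rho=1-\mu/L$ lies in $[0,1)$.

Let $w^*$ minimize $\bar F$, and let $\Delta_t=\bar F(w^{(t)})-\bar F(w^*)$. Write $C_{kj}^{(t)}$ for the cosine of the angle between $\nabla F_k(w^{(t)})$ and $\nabla F_j(w^{(t)})$, and define

$$
d_{kj}^{(t)}=\sqrt{2\xi_2^2-2C_{kj}^{(t)}\xi_1^2},\qquad
A_t=\frac1{P_t}\sum_{k,j}p_kp_jd_{kj}^{(t)},\qquad
A=\sup_{1\le t\le R}\sqrt{\mathbb EA_t^2}. \tag{3}
$$

Thus $A$ is the constant $A_{1,s}$ as defined in [1, Appendix A]. Each sample path is itself a deterministic instance, so our results also hold path by path with $A=\sup_tA_t$. This is the definition in [1, (10)].

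**Theorem 1.** *Under Assumptions 1–3, for every round $1\le r\le R$,*

$$
\mathbb E\Delta_{r+1}\le\rho^r\,\mathbb E\Delta_1+(1-\rho^r)\frac{A^2}{8\mu}. \tag{4}
$$

*Proof:* Given in Appendix A.

In this notation, the inequality printed as [1, (9)] is

$$
\mathbb E\Delta_{r+1}\le\rho^{r+1}\,\mathbb E\Delta_1+(1-\rho^{r+1})\frac{LA^2}{\mu}. \tag{5}
$$

**Corollary 1.** *Let Assumptions 1–3 hold, and let $1\le r\le R$.*

*(a) If $L\ge1/8$, then (5) holds with $\rho^r$ in place of $\rho^{r+1}$. It also holds with its printed exponents if $\Delta_1$ is replaced by $\Delta_0$.*

*(b) If $R=\infty$ and $L\ge2$, then (5) holds exactly as printed.*

*Proof:* Given in Appendix B.

The second convergence result of [1] concerns the global loss $F=\sum_{k\in\mathcal K}D_kF_k/\sum_{k\in\mathcal K}D_k$. Let $\Gamma_t=F(w^{(t)})-F(w^*)$, and let $Q_t=\sum_kq_k^{(t)}D_k/\sum_{k\in\mathcal K}D_k$ be the share of all data used in round $t$.

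**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\|\nabla F_k(w^{(t)})\|\le\xi_2$ for all $k\in\mathcal K$ and $1\le t\le R$. Put $A'=4\xi_2^2\sup_{1\le t\le R}(1-\mathbb EQ_t)$. Then, for $1\le r\le R$,*

$$
\mathbb E\Gamma_{r+1}\le\rho^r\,\mathbb E\Gamma_1+(1-\rho^r)\frac{A'}{2\mu}. \tag{6}
$$

*Proof:* Given in Appendix C.

Here $A'$ is the constant $A_{2,s}$ of [1], maximized over rounds. Compared with [1, (11)], the bound (6) has exponent $r$, restores the factor $1/(2L)$, and measures both gaps from $F(w^*)$.

## III. Sharpness and Comparison

### A. Necessity of the Corrections

**Theorem 3.** *For every $L>0$, there are deterministic instances satisfying Assumptions 1–3 with $R=r=1$ and having the following properties.*

*(a) In the first, (4) is an equality. If $L<1/8$, then (5) fails in it, even with $\rho^r$ in place of $\rho^{r+1}$.*

*(b) In the second, (5) fails.*

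*Proof:* Both instances have $n=1$ and

$$
F_k(w)=\frac\mu2w^2+b_kw,\qquad b_k\in\{-1,1\},\qquad w^{(1)}=0. \tag{7}
$$

We take $\xi_1=\xi_2=1$, so that $d_{kj}^{(1)}=|b_k-b_j|$.

(a) Take $\mu=L$, $p=(\frac12,\frac12)$, $b=(1,-1)$ and $w^{(0)}=0$. Let only the first device participate in round $1$. Then $\rho=0$, $A=2$, $w^*=0$ and $w^{(2)}=-1/L$. Hence $\Delta_2=1/(2L)=A^2/(8\mu)$. The right side of (5) equals $4$ with either exponent, and this is less than $\Delta_2$ when $L<1/8$.

(b) Take $\mu\le L/2$ and a rational $\varepsilon$ with $0<\varepsilon<\min\{\frac14,\frac1{256L}\}$. Let $p=(\frac12,\frac12-\varepsilon,\varepsilon)$ and $b=(1,1,-1)$. The choice $w^{(0)}=(1-2\varepsilon)/(L-\mu)$ gives $w^{(1)}=0$. Let only the last two devices participate in round $1$. Then $v_1=1-4\varepsilon$ and $A=8\varepsilon(1-\varepsilon)$.

Here $\Delta_t=\bar F'(w^{(t)})^2/(2\mu)$, with $\bar F'(w^{(1)})=1-2\varepsilon$ and $\bar F'(w^{(2)})=\rho(1-2\varepsilon)+2\mu\varepsilon/L$. Therefore

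$$
\Delta_2-\rho^2\Delta_1\ge\frac{2\rho\varepsilon(1-2\varepsilon)}L\ge\frac{\varepsilon}{2L}>128\varepsilon^2\ge(1+\rho)A^2.
$$

Since $(1-\rho^2)L/\mu=1+\rho$, this contradicts (5). ∎

The failure of (5) is not confined to $R=1$. Continue either instance with full participation from round $2$ onward.

- In (b), fix any finite $R$ and let $\mu\to0$. All iterates lie in $|w|\le(R+1)/L$, and on this whole interval the gradient bounds hold with $\xi_1,\xi_2\to1$. Hence $A\le8\varepsilon$ for small $\mu$, and (5) still fails at $r=1$.
- In (a), take $\mu=L/2$ and $R=\infty$. All iterates lie in $|w|\le1/L$, so we may take $\xi_1=\frac12$ and $\xi_2=\frac32$, which gives $A\le6$. Now $\Delta_2=1/(4L)$, while the right side of (5) at $r=1$ is at most $54$. Thus Corollary 1(b) needs some lower bound on $L$. We do not claim that $2$ is the least one.

### B. Comparison with the Earlier Proof

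The argument in [1] occupies the nine displays (28)–(36) there. It bounds every pair by $\|\nabla F_k-\nabla F_j\|\le d_{kj}$, which is [1, (32)]. For opposite gradients of norm $\xi_2>\xi_1$, this would say $4\xi_2^2\le2\xi_2^2+2\xi_1^2$, which is false. Quoting [5, Lemma 2.1] would shorten the descent part of that argument but would leave this gap.

In Appendix A, pairs with the same participation status cancel before any norm is taken. These pairs carry at least half of the total weight, and their share of $A_t$ covers the excess caused by negative cosines. This one cancellation closes the gap and halves the bound on the aggregation error. The rest of the proof adds the two inequalities in (2).

## IV. Conclusion

We have given a short first-order proof of the cosine-similarity bound for CFL, in corrected form and with the optimal absolute constant $1/8$. It applies to smooth, strongly convex losses with learning rate $1/L$ and two-sided gradient bounds at the iterates. Participation may follow any pattern that leaves no round empty.

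## Appendix

### A. Proof of Theorem 1

Fix a training round $t$ and omit it from $w,v,P,q_k,C_{kj},d_{kj}$. Put $g_k=\nabla F_k(w)$, $g=\sum_kp_kg_k=\nabla\bar F(w)$ and $\delta=\sqrt{2\xi_2^2-2\xi_1^2}$. Since $C_{kj}\le1$, we have $\delta\le d_{kj}$.

*1) Aggregation error.* Expand the square, and use $C_{kj}\ge-1$ and Assumption 3:

$$
\|g_k-g_j\|^2\le d_{kj}^2-2C_{kj}\big(\|g_k\|\|g_j\|-\xi_1^2\big)\le d_{kj}^2+\delta^2. \tag{8}
$$

Hence $\|g_k-g_j\|\le d_{kj}+\delta$, and

$$
2P\|v-g\|=\Big\|\sum_{k,j}p_kp_j(q_k-q_j)(g_k-g_j)\Big\|
\le\sum_{q_k\ne q_j}p_kp_j(d_{kj}+\delta)
\le\sum_{k,j}p_kp_jd_{kj}=PA_t. \tag{9}
$$

The first equality follows by multiplying out. For the last inequality, the ordered pairs with $q_k\ne q_j$ have total weight $2P(1-P)\le\frac12$, so the added terms total at most $\delta/2$. The other pairs, including those with $k=j$, have weight at least $\frac12$, so they contribute at least $\delta/2$ to the full sum.

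*2) Descent.* For $f=\bar F$, take $h=-v/L$ in the upper bound of (2) and $h=w^*-w$ in the lower bound. Completing the squares gives

$$
2L(\Delta_{t+1}-\Delta_t)\le\|v-g\|^2-\|g\|^2,\qquad
2\mu\Delta_t\le\|g\|^2-\|g+\mu(w^*-w)\|^2. \tag{10}
$$

Adding these and discarding the last square yields

$$
\Delta_{t+1}\le\rho\Delta_t+\frac{\|v-g\|^2}{2L}. \tag{11}
$$

Put $B=A^2/(8\mu)$. By (9), the last term of (11) has mean at most $A^2/(8L)=(1-\rho)B$. Thus $\mathbb E\Delta_{t+1}-B\le\rho(\mathbb E\Delta_t-B)$. Using this for $t=1,\dots,r$ gives (4). ∎

### B. Proof of Corollary 1

(a) For $L\ge1/8$ we have $A^2/(8\mu)\le LA^2/\mu$, which gives the first claim. Inequality (11) uses only (1) and (2), so it also holds in round $0$, where $v=g$. Hence $\Delta_1\le\rho\Delta_0$. Together with $1-\rho^r\le1-\rho^{r+1}$, this gives the second claim.

(b) Inequality (8) uses only the cosine of two vectors and the bounds on their norms. It therefore remains true when $g_k$ is rescaled to $\tilde g_k=\xi_2g_k/\|g_k\|$, and gives $\|\tilde g_k-g_j\|\le\sqrt2\,d_{kj}$. Since $P\le1$, in every training round

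$$
\xi_2=\sum_kp_k\|\tilde g_k\|\le\|g\|+\sum_{k,j}p_kp_j\|\tilde g_k-g_j\|\le\|g\|+\sqrt2A_t.
$$

Write $G_t=(\mathbb E\|\nabla\bar F(w^{(t)})\|^2)^{1/2}$. Taking root mean squares gives $\xi_2\le G_t+\sqrt2A$.

By (9) and (10), we have $\Delta_1\le\xi_2^2/(2\mu)$ and $2L(\mathbb E\Delta_{t+1}-\mathbb E\Delta_t)\le A^2/4-G_t^2$. The gaps stay nonnegative for infinitely many rounds, so $\inf_tG_t\le A/2$. It follows that $\xi_2\le(\frac12+\sqrt2)A\le2A$, and hence

$$
\mathbb E\Delta_1\le\frac{2A^2}\mu\le\frac{LA^2}\mu.
$$

The bound $\rho^r\mathbb E\Delta_1+(1-\rho^r)LA^2/\mu$ from (a) is therefore nondecreasing in $r$. Raising its exponent to $r+1$ gives (5). ∎

### C. Proof of Theorem 2

The derivation of (11) did not use the optimality of $w^*$. It therefore applies to $f=F$, with $\Gamma_t$ in place of $\Delta_t$ and $g=\nabla F(w^{(t)})$.

Write $g=Q_tv+(1-Q_t)v'$, where $v'$ is the weighted mean gradient of the devices in $\mathcal K$ not used in this update, and $v'=0$ if there are none. Both $v$ and $v'$ have norm at most $\xi_2$, so

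$$
\|v-g\|^2=(1-Q_t)^2\|v-v'\|^2\le4\xi_2^2(1-Q_t).
$$

With $B=A'/(2\mu)$, we obtain $\mathbb E\Gamma_{t+1}-B\le\rho(\mathbb E\Gamma_t-B)$, and (6) follows. ∎
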